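\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pmin}{\underline{p}}
\newcommand{\rhoh}{\hat{\rho}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Mn}{M${}^\natural$}
\newcommand{\Ln}{L${}^\natural$}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\SW}{SW}
\DeclareMathOperator*{\argmax}{arg\,max}

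\title{Unfolding Combinatorial Markets with Frictions:\\ A Frictionless Cover and Its Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Is a market with payment frictions a frictionless market in disguise? We show that it is, as far as its minimum Walrasian prices are concerned. Given strong substitutes valuations and arbitrary piecewise-linear payment functions, as in Oki and Sato (2026), we construct a finite strong substitutes market \emph{without} frictions, called the \emph{cover}. The minimum prices of its central goods are exactly the minimum prices of the given market. The cover consists of weighted copies of the buyers, and neither its layout nor its weights depend on the valuations. For $m$ goods in unit supply and linear payments with a fixed number $r+1$ of rates, $\Theta(m^r)$ copies are sufficient, and necessary for any reduction by weighted copies.

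Consequently, the minimum equilibrium under frictions can be read off from the least minimizer of an \Ln-convex Lyapunov function. Each price is a marginal contribution to a welfare optimum, and the auction of Gul, Stacchetti and Ausubel finds it on the cover with uniform increments. Passing to the cover cannot be avoided: on the original price space, the potential sought in the open problem of Oki and Sato exists for all valuations only if the frictions are separable.
\end{abstract}

\section{Introduction}
Markets for indivisible goods are best understood when buyers have substitutes valuations and pay exactly the posted prices. Walrasian equilibria then exist~\cite{KC}, and they solve an optimization problem. Equilibrium allocations maximize welfare, and equilibrium prices minimize a convex \emph{Lyapunov function}~\cite{Ausubel}. The least equilibrium price of a good is the welfare gained from one more unit of it~\cite{Leonard,GS99}. The ascending auctions of Gul and Stacchetti~\cite{GS00} and Ausubel~\cite{Ausubel} perform steepest descent on the Lyapunov function, which is \Ln-convex~\cite{MSY}.

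Taxes, tariffs and commissions make different buyers pay different amounts at the same price. Equilibria survive such \emph{frictions}, and there is still a minimum one~\cite{DG,FJJT,Schlegel}. The optimization problem appears to be lost, however. Equilibrium allocations need not maximize welfare, and equilibrium prices need not form a convex set.

Oki and Sato~\cite{OS} recently designed an ascending auction that reaches the minimum equilibrium under piecewise-linear frictions. Frictionless markets appear twice in their work. Each price direction is obtained from an auxiliary frictionless market, which changes from one iteration to the next. Moreover, if the frictions are \emph{separable}, that is, buyer $i$ pays $\alpha_i\beta_jp_j$ for a unit of good $j$, then a change of units makes the whole market frictionless. This leads us to ask:
\begin{quote}
\emph{For general frictions, is there a single frictionless market, laid out before the valuations are known, whose minimum equilibrium contains that of the given market?}
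\end{quote}

The obstacle is easy to describe. If buyer $i$ pays $a_{ij}p_j$ and her utility is given weight $h_i$, then the friction disappears when the price of good $j$ is given weight $h_ia_{ij}$. Unless the frictions are separable, no choice of buyer weights makes these requirements agree. Our solution is not to choose. We include every buyer and every good at \emph{many} weights, and let the copy of $i$ with weight $h$ buy the copy of $j$ with weight $ha_{ij}$. A finite market of this kind has a boundary, where prices are distorted. We prove that the distortion vanishes completely at a bounded distance from the boundary, whatever the valuations are.

\subsection{Our Contributions}
We work in the model of~\cite{OS}, with $n$ buyers, $m$ goods, multi-unit supplies, strong substitutes valuations and piecewise-linear payment functions.

\textbf{(1) An Exact Frictionless Cover.}
We construct a frictionless strong substitutes market in which $m$ designated goods carry the minimum equilibrium prices of the given market (Theorem~\ref{thm:main}). If the payment functions have at most $r+1$ distinct slopes, it contains at most $(55S)^r$ copies of each buyer and each good. Here $S$ is the total supply when payments are linear or concave. In general, $S$ is at most the total supply multiplied by one plus the number of breakpoints. The bound depends neither on the valuations nor on the magnitudes of the slopes.

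\textbf{(2) A Matching Lower Bound.}
For unit supplies and linear payments with $r+1$ rates, any reduction by weighted copies may need $(m/r)^r$ copies of a buyer (Theorem~\ref{thm:lower}). Thus the order $m^r$ is optimal for every fixed $r$, and exponentially many copies are needed when the number of rates is unrestricted.

\textbf{(3) The Optimization Problem Restored.}
The minimum equilibrium price vector is part of the least minimizer of an explicit polyhedral \Ln-convex function. Each of its components is the difference of two welfare optima. The uniform-increment auction on the cover computes it, in a number of iterations polynomial in $n$, $m$ and $S$ for fixed $r$ (Corollary~\ref{cor:potential}).

\textbf{(4) No Potential on the Original Price Space.}
Oki and Sato~\cite[Problem~6.2]{OS} ask for a polyhedral convex function of the $m$ prices whose subgradients are rescaled excess supplies. For $n\ge3$ and $m\ge2$, such a function exists for all valuations if and only if the frictions are separable. This remains true without polyhedrality (Theorem~\ref{thm:nogo}). Hence that problem has a negative answer, while (3) supplies a potential once the prices are replicated.

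\subsection{Comparison with Related Literature}
Table~\ref{tab:comparison} lists the exact reductions to a frictionless market that we know of. The closest is that of Oki and Sato~\cite[Section~6]{OS}; their scaled Lyapunov function is the one-copy case of our construction. Earlier, Dupuy et al.~\cite{DGJK} removed a uniform proportional tax from a matching market by reweighting one side.

\begin{table}[t]
\centering\small
\caption{Exact reductions to one frictionless market.}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
\textbf{Literature} & \textbf{Payments} & \textbf{Valuations} & \textbf{Copies per buyer}\\
\midrule
Dupuy et al.~\cite{DGJK} & Uniform linear & Unit-demand & $1$\\
Oki and Sato~\cite{OS} & Separable linear & Strong substitutes & $1$\\
\textbf{This work} & Piecewise-linear, $r+1$ slopes & Strong substitutes & at most $(55S)^r$\\
\bottomrule
\end{tabular}
\end{table}

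Two other lines of work relate imperfectly transferable utility to optimization.

\textbf{(1) Auxiliary Problems Selected by a Fixed Point.}
Negishi~\cite{Negishi} describes equilibria as weighted welfare optima, and Baldwin et al.~\cite{BJKT} relate markets with income effects to a family of transferable-utility markets. In both cases a fixed point that depends on all preferences selects the relevant member of the family. Our cover requires no such selection.

\textbf{(2) Auxiliary Problems Solved at Every Step.}
The algorithms of Alkan~\cite{Alkan}, Balkanski et al.~\cite{BEF} and Oki and Sato~\cite{OS} obtain each price direction from a new optimization problem. Oki and Sato prove finite termination and question the polynomial iteration bound stated in~\cite{BEF}. Our aim is structural, and we do not claim the fastest algorithm for unrestricted rates. For recent algorithms for related fixed-point problems, see Chen and Daskalakis~\cite{CD}.

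\subsection{Other Related Work}
The layout of the cover is a voltage-graph covering~\cite{GT}. If logarithms of slopes are read as transit times, it is a time-expanded network in the sense of Ford and Fulkerson~\cite{FF} and Orlin~\cite{Orlin}, and the weights become discount factors. Our key estimate is then a turnpike theorem~\cite{McKenzie}. It is classical that stationary solutions of discounted programs lead to fixed-point problems~\cite{HK}; we use this connection in the opposite direction. The comparison of boundary with volume is F{\o}lner's argument~\cite{Folner}. What makes it exact here, and not merely asymptotic, is that excess demand is an integer.

\subsubsection*{Organization of the Paper}
Section~\ref{sec:prelim} fixes the model and the tools. Section~\ref{sec:cover} defines the cover and proves the main theorem. Section~\ref{sec:templates} supplies the buyers of the cover when payments are nonlinear. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:potential} treats potential functions. Section~\ref{sec:conclusion} lists open questions. Two preliminary lemmas are proved in the appendix.

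\section{Preliminaries}\label{sec:prelim}
For $x\in\R^M$ and $X\subseteq M$, write $x(X)=\sum_{j\in X}x_j$. Let $\chi_X$ be the characteristic vector of $X$, with $\chi_j=\chi_{\{j\}}$ and $\chi_0=\zeros$. The symbols $\vee$, $\wedge$ and $\circ$ stand for componentwise maximum, minimum and product, and $x^+=x\vee\zeros$.

\subsection{Our Model}
There are buyers $N=\{1,\dots,n\}$ and goods $M=\{1,\dots,m\}$, with integer supplies $s_j\ge1$. A function $v:\Z^M\to\R\cup\{-\infty\}$ is \emph{\Mn-concave} if, for all $x,x'$ at which it is finite and all $j$ with $x_j>x'_j$, we have
\[
v(x)+v(x')\le v(x-\chi_j+\chi_k)+v(x'+\chi_j-\chi_k)
\]
for $k=0$ or for some $k$ with $x_k<x'_k$. A \emph{valuation} is a real-valued, monotone, \Mn-concave function on the integer box $[\zeros,s]_\Z$ that vanishes at $\zeros$. These are the strong substitutes valuations.

Buyer $i$ has a valuation $v_i$ and pays $q_{ij}(p_j)$ for each unit of good $j$. The \emph{payment function} $q_{ij}:\R_+\to\R_+$ is continuous, strictly increasing and piecewise-linear with finitely many pieces, and $q_{ij}(0)=0$. The market is \emph{frictionless} if every $q_{ij}$ is the identity. For $p\in\R^M_+$, put
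\[
D_i(p)=\argmax_{x\in[\zeros,s]_\Z}\Bigl\{v_i(x)-\sum_{j}q_{ij}(p_j)x_j\Bigr\},\qquad D(p)=\sum_{i}D_i(p).
\]
We call $p$ an \emph{equilibrium price vector} if $s\in D(p)$, and denote the minimum one by $\pmin$. We fix a \emph{price cap} $C$ with $q_{ij}(C)>v_i(\chi_j)$ for all $i$ and $j$.

For $\tau\in\R^r_{++}$ and $\lambda\in\Z^r$, write $\tau^\lambda=\tau_1^{\lambda_1}\cdots\tau_r^{\lambda_r}$.

\begin{definition}
A \emph{rate system of rank $r$} consists of vectors $\alpha\in\R^N_{++}$, $\beta\in\R^M_{++}$ and $\tau\in\R^r_{++}$, and a finite set $\Lambda\subset\Z^r$ containing $\zeros$, such that every slope of every $q_{ij}$ equals $\alpha_i\beta_j\tau^\lambda$ for some $\lambda\in\Lambda$. We let $\Delta\ge1$ be an integer with $\|\lambda\|_1\le\Delta$ for all $\lambda\in\Lambda$.
\end{definition}

Rank $0$ is the separable case. Every market has a rate system: if the distinct slopes are $a_0,\dots,a_r$, take $\alpha_i=a_0$, $\beta_j=1$, $\tau_k=a_k/a_0$ and $\Delta=1$.

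Replacing $v_i$ by $v_i/\alpha_i$ and $q_{ij}(t)$ by $q_{ij}(t/\beta_j)/\alpha_i$ only rescales prices, from $p$ to $\beta\circ p$. \emph{When discussing covers, we therefore fix a rate system and assume that $\alpha=\ones$ and $\beta=\ones$.}

Let $\kappa_{ij}$ be the number of breakpoints at which the slope of $q_{ij}$ increases, and define
\begin{equation}\label{eq:sigma}
\sigma_j=s_j\Bigl(1+\sum_{i}\kappa_{ij}\Bigr),\qquad S=\sum_j\sigma_j .
\end{equation}
For linear or concave payment functions, $\sigma=s$.

\subsection{Discrete Convex Analysis}
We use the following standard results.

\begin{fact}[{\cite[Chapters 6 and 8, and Section 9.6]{Murota}}]\label{fact:dca}
Let $v$ be \Mn-concave and finite on a nonempty bounded set only.
\begin{enumerate}
\item[(i)] The function $V(c)=\max_x\{v(x)-\langle c,x\rangle\}$ is \Ln-convex. That is, for all $c,c'\in\R^M$ and $\varepsilon\ge0$,
\[
V(c)+V(c')\ge V\bigl((c-\varepsilon\ones)\vee c'\bigr)+V\bigl(c\wedge(c'+\varepsilon\ones)\bigr).
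\]
\item[(ii)] A point $x$ with $v(x)$ finite maximizes $v-\langle c,\cdot\rangle$ if and only if no point $x-\chi_j+\chi_k$ with $j,k\in M\cup\{0\}$ is strictly better.
\item[(iii)] \Mn-concavity is preserved by translation, positive scaling, direct sums, restriction to a box, and supremal convolution with a separable concave function.
\item[(iv)] Consider a network with integer capacities, linear arc costs, entrances indexed by $M$, and a set of exits. Let $g(\xi)$ be the maximum of $v(x)$ minus the cost of $z$, over all $x$ and all integer flows $z$ with inflow $x$ and outflow $\xi$. Then $g$ is \Mn-concave, provided it is finite somewhere.
\end{enumerate}
\end{fact}

Let $\mu(X;p)$ and $\rhoh(X;p)$ be the minimum and the maximum of $y(X)$ over $y\in D(p)$.

\begin{fact}[{\cite[Section 2 and Appendix D.1]{OS}; see also \cite[Chapter 4]{Murota}}]\label{fact:demand}
The set $D(p)$ is \Mn-convex, meaning that the function equal to $0$ on it and to $-\infty$ elsewhere is \Mn-concave. Its maximal elements are the integer bases of the polymatroid with rank function $\rhoh(\cdot;p)$. Moreover:
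\begin{enumerate}
\item[(i)] $p$ is an equilibrium price vector if and only if $\mu(X;p)\le s(X)\le\rhoh(X;p)$ for all $X\subseteq M$.
\item[(ii)] If $z\in\Z^M_+$ satisfies $z(X)\le\rhoh(X;p)$ for all $X\subseteq M$, then $z\le y$ for some $y\in D(p)$.
\end{enumerate}
\end{fact}

\subsection{The Minimum Equilibrium}
The next two lemmas hold with or without frictions, and we apply them both to the given market and to its covers. They are variants of known statements; we prove them in Appendix~\ref{app:proofs}. The first is a form of substitutability (compare~\cite{GSV}).

\begin{lemma}\label{lem:compare}
Let $p,p'\in\R^M_+$ and $X=\{j\mid p_j<p'_j\}$. Then $x(X)\ge x'(X)$ for all $x\in D_i(p)$ and $x'\in D_i(p')$.
\end{lemma}

The second is known for unit demand~\cite{MT,MS}.

\begin{lemma}\label{lem:minimum}
The minimum equilibrium price vector $\pmin$ exists and lies in $[0,C]^M$. Furthermore:
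\begin{enumerate}
\item[(i)] If some $y\in D(p')$ satisfies $y\le s$, then $\pmin\le p'$.
\item[(ii)] If $\pmin_j>0$, then some $y\in D(\pmin)$ satisfies $y\ge s+\chi_j$.
\end{enumerate}
\end{lemma}

\section{Frictionless Covers}\label{sec:cover}

\subsection{Overview of the Construction}
We first rewrite each buyer as a frictionless buyer who sees one version of each good for each rate.

\begin{definition}\label{def:template}
A \emph{template} for buyer $i$ is a valuation $f_i$ on the goods $M\times\Lambda$, where $(j,\lambda)$ has supply $\sigma_j$, with the following property. For every $p\in[0,C]^M$ and every $x\in D_i(p)$, some maximizer $\xi$ of
\[
f_i(\xi)-\sum_{j,\lambda}\tau^\lambda p_j\,\xi_{j\lambda}
\]
satisfies $\sum_\lambda\xi_{j\lambda}=x_j+\kappa_{ij}s_j$ for all $j$. We call such a $\xi$ a \emph{lift} of $x$ at $p$.
\end{definition}

For linear payments $q_{ij}(t)=\tau^{\lambda_{ij}}t$, we use the evident template
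\begin{equation}\label{eq:lineartemplate}
f_i(\xi)=v_i\bigl((\xi_{j,\lambda_{ij}})_{j\in M}\bigr).
\end{equation}
The general case is proved in Section~\ref{sec:templates}.

\begin{proposition}\label{prop:template}
Every buyer $i$ has a template that is determined by $v_i$, the supplies, the payment functions and $C$.
\end{proposition}

\begin{definition}
A \emph{window} is a finite nonempty set $W\subseteq\Z^r$. The \emph{cover} $\cC(W)$ is the following frictionless market.
\begin{itemize}
\item The goods are the pairs $(j,\eta)\in M\times(W+\Lambda)$, and $(j,\eta)$ has supply $\sigma_j$.
\item The buyers are the pairs $(i,\theta)\in N\times W$, and $(i,\theta)$ values a bundle $y$ at
\[
\tau^\theta f_i\bigl((y_{j,\theta+\lambda})_{j\in M,\lambda\in\Lambda}\bigr).
\]
\end{itemize}
We write $P^W$ for its minimum equilibrium price vector, and $p^W_j(\eta)=\tau^{-\eta}P^W_{j\eta}$ for the \emph{normalized} prices.
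\end{definition}

By Fact~\ref{fact:dca}~(iii), the cover is a strong substitutes market. Let $B_R=\{\theta\in\Z^r\mid\|\theta\|_1\le R\}$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $R=2r\Delta(S+3)$. For every window $W\supseteq B_R$,
\[
P^W_{j,\zeros}=\pmin_j\qquad(j\in M).
\]
The cover $\cC(B_R)$ has at most $(55\Delta S)^r$ copies of each buyer and of each good.
\end{theorem}

Once $\pmin$ is known, an equilibrium allocation can be found as in~\cite[Appendix~B]{OS}. We give an example before the proof.

\begin{example}
There are two goods $a,b$ in unit supply and three unit-demand buyers, with values $(4,0)$, $(10,10)$ and $(10,12)$. Buyer~3 pays $2p_b$ for $b$, and all other payments equal the price. At $(4,3)$, giving $b$ to buyer~2 and $a$ to buyer~3 is an equilibrium. Every nonempty set of goods can attract more buyers there than it has units, so Lemma~\ref{lem:compare} shows that $\pmin=(4,3)$.

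Take $\tau=2$, $\Lambda=\{0,1\}$ and $W=\{-1,0,1\}$. The cover is an ordinary assignment market with nine buyers. For instance, buyer $(3,\theta)$ values $(a,\theta)$ at $10\cdot2^\theta$ and $(b,\theta+1)$ at $12\cdot2^\theta$. Its minimum prices are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$\eta$ & $-1$ & $0$ & $1$ & $2$\\ \hline
$(P^W_{a\eta},P^W_{b\eta})$ & $(2,0)$ & $\mathbf{(4,3)}$ & $(6,6)$ & $(0,0)$\\
normalized & $(4,0)$ & $\mathbf{(4,3)}$ & $(3,3)$ & $(0,0)$
\end{tabular}
\end{center}
To verify this, give $(b,\theta)$ to each buyer $(2,\theta)$, and give $(a,\theta)$ to $(3,\theta)$ for $\theta\le0$. Give $(b,2)$ to $(3,1)$ and $(a,1)$ to $(1,1)$; the unwanted good $(a,2)$ goes to anyone. This is an equilibrium, and in a frictionless market every equilibrium price vector supports the same allocation. The two losers force the prices of $(a,-1)$ and $(a,0)$ to be at least $2$ and $4$. Buyers $(3,-1)$, $(3,0)$ and $(2,1)$ then force the other three positive prices. The normalized prices are too low near the boundary and exact at the center.
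\end{example}

\begin{remark}\label{rem:linear}
For linear payments, the demand of $(i,\theta)$ at prices $P$ is read off from the demand of the original buyer $i$ at the prices $(\tau^{-\theta-\lambda_{ij}}P_{j,\theta+\lambda_{ij}})_{j}$. Thus the cover can be operated through demand queries to the original buyers.

The cover also shows how a set of goods can encode a direction $d\in\R^M_+$. Buyer $(i,\theta)$ meets the set $\{(j,\eta)\mid\tau^\eta d_j\ge1\}$ in the goods with $\tau^{\lambda_{ij}}d_j\ge\tau^{-\theta}$. So the copies of $i$ see the level sets of her payment increments, and these determine her response to $d$ in~\cite[Proposition~3.8]{OS}.
\end{remark}

\subsection{Monotonicity of Prices in the Window}
Define the \emph{stationary} prices $P^*_{j\eta}=\tau^\eta\pmin_j$. Take bundles $x_i\in D_i(\pmin)$ with lifts $\xi_i$. At $P^*$, buyer $(i,\theta)$ faces the objective of Definition~\ref{def:template} multiplied by $\tau^\theta$. She therefore demands the bundle consisting of $\xi_{ij\lambda}$ units of $(j,\theta+\lambda)$ for all $j$ and $\lambda$. Hence the vector
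\begin{equation}\label{eq:lifted}
z_{j\eta}=\sum_{\lambda\in\Lambda:\ \eta\in W+\lambda}\ \sum_{i}\xi_{ij\lambda}
\end{equation}
is an aggregate demand of $\cC(W)$ at $P^*$. By~\eqref{eq:sigma}, we also have
\begin{equation}\label{eq:total}
\sum_{\lambda\in\Lambda}\sum_i\xi_{ij\lambda}=\sigma_j+\Bigl(\sum_ix_{ij}-s_j\Bigr).
\end{equation}

\begin{lemma}\label{lem:window}
For every window $W$, every $j\in M$ and every $\eta\in W+\Lambda$, the following hold.
\begin{enumerate}
\item[(i)] $p^W_j(\eta)\le\pmin_j$.
\item[(ii)] $p^W_j(\eta)\le p^{W'}_j(\eta)$ for every window $W'\supseteq W$.
\item[(iii)] $p^{W+\theta}_j(\eta+\theta)=p^W_j(\eta)$ for every $\theta\in\Z^r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $(x_i)$ be an equilibrium allocation at $\pmin$. By~\eqref{eq:lifted} and~\eqref{eq:total}, $z_{j\eta}\le\sigma_j$ for all goods of the cover. Lemma~\ref{lem:minimum}~(i), applied to $\cC(W)$, gives $P^W\le P^*$.

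(ii) Take an equilibrium allocation of $\cC(W')$ at $P^{W'}$. Keep only the buyers $(i,\theta)$ with $\theta\in W$, and delete from each of their bundles the goods outside $M\times(\theta+\Lambda)$. This deletion loses no value. The resulting bundles are therefore demanded in $\cC(W)$ at the restriction of $P^{W'}$, and their sum is at most the supply. Apply Lemma~\ref{lem:minimum}~(i) again.

(iii) Up to renaming, $\cC(W+\theta)$ is $\cC(W)$ with all valuations multiplied by $\tau^\theta$. In a frictionless market this multiplies all equilibrium prices by $\tau^\theta$.
\end{proof}

\subsection{A Turnpike Property}
The following estimate is the core of the proof. Each underpriced copy of a good creates one unit of excess demand, and only the boundary of the window can absorb these units.

\begin{proposition}\label{prop:turnpike}
For every window $W$ and every $j\in M$,
\[
\bigl|\{\eta\in W+\Lambda\mid p^W_j(\eta)\ne\pmin_j\}\bigr|\le(S+1)\bigl(|W+\Lambda|-|W|\bigr).
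\]
\end{proposition}
\begin{proof}
Let $Y$ be the set of goods $(k,\eta)$ of the cover with $P^W_{k\eta}<P^*_{k\eta}$, and let $Y_j=\{\eta\mid(j,\eta)\in Y\}$. By Lemma~\ref{lem:window}~(i), the left-hand side equals $|Y_j|$. If $\pmin_j=0$, then $Y_j$ is empty, so assume $\pmin_j>0$.

By Lemma~\ref{lem:minimum}~(ii), there are $x_i\in D_i(\pmin)$ with $\sum_ix_i\ge s+\chi_j$. Let $\xi_i$ be their lifts and let $z$ be given by~\eqref{eq:lifted}. By~\eqref{eq:total}, we can choose numbers $0\le\zeta_{k\lambda}\le\sum_i\xi_{ik\lambda}$ with
\[
\sum_{\lambda\in\Lambda}\zeta_{k\lambda}=\sigma_k+(\chi_j)_k\qquad(k\in M).
\]
Their total is $S+1$.

Apply Lemma~\ref{lem:compare} to every buyer of $\cC(W)$, comparing her equilibrium bundle at $P^W$ with her lifted bundle at $P^*$. Summing over the buyers gives
\begin{align*}
\sum_{(k,\eta)\in Y}\sigma_k\ \ge\ z(Y)
&\ge\sum_{(k,\eta)\in Y}\ \sum_{\lambda:\ \eta\in W+\lambda}\zeta_{k\lambda}\\
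&=\sum_{(k,\eta)\in Y}\sigma_k+|Y_j|-\sum_{(k,\eta)\in Y}\ \sum_{\lambda:\ \eta\notin W+\lambda}\zeta_{k\lambda}.
\end{align*}
For each $\lambda\in\Lambda$, exactly $|W+\Lambda|-|W|$ points of $W+\Lambda$ lie outside $W+\lambda$. Thus each $\zeta_{k\lambda}$ occurs at most that many times in the last sum, and the bound on $|Y_j|$ follows.
\end{proof}

For example, suppose that supplies are unit, payments are linear with two rates, $\Lambda=\{0,1\}$, and $W$ is an interval. Then at most $m+1$ copies of each good are mispriced, however long the interval is.

\subsection{Proof of Theorem~\ref{thm:main}}
If $r=0$, then $W=W+\Lambda$ is a single point, and Proposition~\ref{prop:turnpike} gives the claim. Let $r\ge1$ and put $T=R/2=r\Delta(S+3)$.

By Lemma~\ref{lem:window}~(i), it suffices to rule out $p^W_j(\zeros)<\pmin_j$. Suppose that this inequality holds. For every $\eta\in B_T$ we have $\zeros\in B_T-\eta\subseteq W$. Parts (iii) and (ii) of Lemma~\ref{lem:window} then give
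\[
p^{B_T}_j(\eta)=p^{B_T-\eta}_j(\zeros)\le p^W_j(\zeros)<\pmin_j .
\]
So all these copies of $j$ are mispriced in $\cC(B_T)$. Since $B_T+\Lambda\subseteq B_{T+\Delta}$, Proposition~\ref{prop:turnpike} yields
\begin{equation}\label{eq:growth}
\frac{|B_{T+\Delta}|}{|B_T|}\ge1+\frac1{S+1}.
\end{equation}

Counting points by their number of nonzero coordinates gives $|B_T|=\sum_{k=0}^r2^k\binom rk\binom Tk$. We have $T-r+1>r\Delta(S+2)$, so for $0\le k\le r$,
\[
\binom{T+\Delta}{k}\Big/\binom Tk\le\Bigl(1+\frac{\Delta}{T-r+1}\Bigr)^r<e^{1/(S+2)}\le1+\frac1{S+1}.
\]
This contradicts~\eqref{eq:growth}.

For the size, both $B_R$ and $B_R+\Lambda$ lie in $B_{R+\Delta}$. As $(R+\Delta)/r+1\le10\Delta S$,
\[
|B_{R+\Delta}|\le2^r\binom{R+\Delta+r}{r}\le(20e\Delta S)^r\le(55\Delta S)^r.\tag*{\qed}
\]

\begin{remark}
Suppose that all slopes lie in $[1,K]$, with no bound on their number, and let $0<\varepsilon\le1$. Rounding them up to powers of $1+\varepsilon$ changes every payment by a factor of at most $1+\varepsilon$ and gives a rate system of rank one. The rounded market has an exact cover with $O(S(1+\varepsilon^{-1}\log K))$ copies.
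\end{remark}

\section{Templates for General Payments (Proof of Proposition~\ref{prop:template})}\label{sec:templates}
A concave payment function is a minimum of affine tariffs, so the buyer can simply choose among the tariffs. A progressive tax is harder, because it charges the \emph{largest} of several tariffs. We handle it by requiring a fixed baseline purchase. The baseline exhausts all the cheaper options, so that the marginal unit is bought at the dearest one.

Fix a buyer $i$ throughout this section.

\subsection{Payment Functions as Menus of Tariffs}
We use a one-dimensional version of the max--min representation of piecewise-linear functions~\cite{Ovchinnikov}. The breakpoints at which the slope of $q_{ij}$ increases cut $\R_+$ into closed intervals $I_0,\dots,I_{\kappa_{ij}}$, and $q_{ij}$ is concave on each of them.

Let $c_{jk}$ agree with $q_{ij}$ on $I_k$. Extend it to the left with the largest slope of $q_{ij}$, and to the right with the smallest. Then $c_{jk}$ is concave and $c_{jk}\le q_{ij}$, and all its slopes are slopes of $q_{ij}$. Hence there are finite index sets $E_{jk}$, exponents $\lambda_e\in\Lambda$ and constants $\gamma_e\in\R$ with
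\begin{equation}\label{eq:maxmin}
q_{ij}(t)=\max_{0\le k\le\kappa_{ij}}c_{jk}(t),\qquad c_{jk}(t)=\min_{e\in E_{jk}}\bigl(\tau^{\lambda_e}t+\gamma_e\bigr)\qquad(t\ge0).
\end{equation}

\subsection{From Menus to a Valuation}
Build a network with entrances $j\in M$, middle nodes $[j,k]$ and exits $(j,\lambda)\in M\times\Lambda$. It has an arc of cost $0$ from $j$ to each $[j,k]$. For each $e\in E_{jk}$, it has an arc of cost $\gamma_e$ from $[j,k]$ to $(j,\lambda_e)$. All arcs belonging to good $j$ have capacity $s_j$.

Let $g(\xi)$ be the maximum of $v_i(x)-\sum_e\gamma_ez_e$ over all $x\in[\zeros,s]_\Z$ and all integer flows $z$ with inflow $x_j+\kappa_{ij}s_j$ at each $j$ and outflow $\xi$. By Fact~\ref{fact:dca}~(iii) and~(iv), $g$ is \Mn-concave. Wherever it is finite, we have $0\le\xi_{j\lambda}\le(1+\kappa_{ij})s_j\le\sigma_j$.

Fix $p\in[0,C]^M$ and put $\pi_{j\lambda}=\tau^\lambda p_j$. Maximizing $g-\langle\pi,\cdot\rangle$ amounts to choosing $x$ and a flow. With prices included, the cheapest route through $[j,k]$ costs $c_{jk}(p_j)$ per unit. The $1+\kappa_{ij}$ arcs leaving $j$ have unused capacity $s_j-x_j\le s_j$ in total, and it is best to leave all of it on an arc with the largest $c_{jk}(p_j)$. By~\eqref{eq:maxmin}, the least total cost for good $j$ is thus
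\[
s_j\sum_kc_{jk}(p_j)-(s_j-x_j)\,q_{ij}(p_j).
\]
This equals $q_{ij}(p_j)x_j$ plus a term independent of $x$. Hence, for every $x\in D_i(p)$, the outflow $\xi$ of a cheapest flow maximizes $g-\langle\pi,\cdot\rangle$. It satisfies $\sum_\lambda\xi_{j\lambda}=x_j+\kappa_{ij}s_j$.

It remains to make $g$ finite and monotone. Let $H=C\max_{\lambda\in\Lambda}\tau^\lambda$. On the box $0\le\xi_{j\lambda}\le\sigma_j$, define
\[
\bar g(\xi)=\max_{\xi'}\bigl\{g(\xi')-H\,\|(\xi'-\xi)^+\|_1\bigr\},\qquad f_i=\bar g-\bar g(\zeros).
\]
The function $\bar g$ is finite and monotone, and it is \Mn-concave by Fact~\ref{fact:dca}~(iii). So $f_i$ is a valuation.

Since $\zeros\le\pi\le H\ones$, we have $\langle\pi,\xi'-\xi\rangle\le H\|(\xi'-\xi)^+\|_1$. Therefore the maximum of $\bar g-\langle\pi,\cdot\rangle$ is at most that of $g-\langle\pi,\cdot\rangle$. As $\bar g\ge g$ on the box, every maximizer of $g-\langle\pi,\cdot\rangle$ also maximizes $f_i-\langle\pi,\cdot\rangle$. Thus $f_i$ is a template.\qed

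\section{A Lower Bound on the Number of Copies}\label{sec:lower}
We now show that a different arrangement of weighted copies cannot be much smaller, even with the help of auxiliary goods and buyers.

\begin{definition}
Fix $N$, $M$, $s$ and linear payment functions. A \emph{replica reduction of degree $Q$} consists of the following data, all independent of the valuations:
\begin{itemize}
\item a finite set $\widetilde M$ of goods with supplies, and finitely many auxiliary buyers with fixed valuations;
\item for each $i\in N$ and $1\le d\le Q$, a weight $h_{id}>0$ and an injection $\phi_{id}:M\to\widetilde M$;
\item for each $j\in M$, a good $c_j\in\widetilde M$ and a number $g_j>0$.
\end{itemize}
Given the valuations, copy $(i,d)$ values a bundle $y$ at $h_{id}\,v_i\bigl((\min\{y_{\phi_{id}(j)},s_j\})_{j}\bigr)$. We require that, for all valuations and all $j$, the minimum equilibrium price of $c_j$ in this frictionless market equal $g_j\pmin_j$.
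\end{definition}

For unit supplies and linear payments with $r+1$ slopes, Theorem~\ref{thm:main} and~\eqref{eq:lineartemplate} give a replica reduction of degree at most $(55m)^r$.

\begin{theorem}\label{thm:lower}
Let $r,k\ge1$ and $m=rk+1$. There are linear payment functions with $r+1$ slopes, for $m$ goods in unit supply and $m+1$ buyers, such that every replica reduction has degree at least $(k+1)^r\ge(m/r)^r$. This holds even if the reduction is required to work only for unit-demand valuations. In particular, for $k=1$ the degree is at least $2^{m-1}$.
\end{theorem}

The proof compares how prices respond to the value of a losing buyer. With frictions, the response is multiplied by the rates along a chain. Without frictions it is transmitted unchanged, by the path description of minimum prices (see, e.g.,~\cite{HMRRV}).

\begin{proof}
Split $\{1,\dots,m-1\}$ into $r$ classes of size $k$, and let $a_i$ be the $l$th prime when $i$ lies in class $l$. Buyer $i<m$ pays $a_ip_i$ for good $i$. All other payment functions are the identity. Put $K=\prod_{i<m}a_i$.

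\emph{The given market.}
Fix $I=\{i_1,\dots,i_u\}\subseteq\{1,\dots,m-1\}$ and $t\in(0,1)$, and put $i_{u+1}=m$. Define unit-demand valuations as follows, with all unspecified values equal to zero. Buyer $m+1$ values good $i_1$ at $t$. For $l\le u$, buyer $i_l$ values each of the goods $i_l$ and $i_{l+1}$ at $K$. Buyer $m$ values good $m$ at $K$.

Let $p_{i_1}=t$ and $p_{i_{l+1}}=a_{i_l}p_{i_l}$, and let all other prices be zero. Giving each good $j$ to buyer $j$ is an equilibrium at $p$. Moreover, buyer $m+1$ also demands $i_1$, and buyer $i_l$ also demands $i_{l+1}$ for $l\le u$.

Suppose that $X=\{j\mid\pmin_j<p_j\}$ is nonempty, and let $i_l$ be its first element along the chain. Switch the preceding buyer ($i_{l-1}$, or $m+1$ if $l=1$) to good $i_l$. The bundles are still demanded at $p$, and they contain $|X|+1$ units from $X$. By Lemma~\ref{lem:compare}, an equilibrium allocation at $\pmin$ contains at least as many, which is impossible. Hence $\pmin=p$, and
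\begin{equation}\label{eq:chain}
\pmin_m=t\prod_{i\in I}a_i .
\end{equation}

\emph{The frictionless market.}
Keep $I$ fixed, and let $P(t)$ be the minimum equilibrium price vector of the market produced by the reduction. There are finitely many allocations, so some market-clearing allocation $y$ is supported by $P(t)$ for infinitely many $t\in(0,1)$. For these $t$, the vector $P(t)$ is the least nonnegative vector supporting $y$.

Add a node $o$ with $P_o=0$. By Fact~\ref{fact:dca}~(ii), optimality for a buyer who is not a copy of $m+1$ is a system of constraints $P_b-P_{b'}\ge\gamma$. Here $b,b'\in\widetilde M\cup\{o\}$, and $\gamma$ is independent of $t$. Nonnegativity has the same form.

Write $h_d=h_{m+1,d}$. The $d$th copy of $m+1$ values one unit of a single good $b$ at $h_dt$, and nothing else. Her bundle is optimal exactly when all worthless units in it are free and, in addition, $P_b\ge h_dt$ if she holds no unit of $b$, or $P_b\le h_dt$ if she holds some.

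Represent each constraint $P_b-P_{b'}\ge\gamma$ by an arc from $b'$ to $b$ of length $\gamma$. The least solution of a feasible system of this kind assigns to each node the maximum length of a simple path from $o$. Such a path has one arc leaving $o$ and none entering it, and only arcs at $o$ depend on $t$. Its length is therefore affine in $t$, with slope $0$ or some $h_d$.

There are finitely many simple paths, so one of them gives $P_{c_m}(t)$ for two different values of $t$. By~\eqref{eq:chain},
\[
g_m\prod_{i\in I}a_i\in\{h_1,\dots,h_Q\}.
\]
As $I$ varies, the left-hand side takes $(k+1)^r$ distinct values. Hence $Q\ge(k+1)^r$.
\end{proof}

\section{Potential Functions}\label{sec:potential}

\subsection{The Lyapunov Function of the Cover}
Let $W=B_R$ be as in Theorem~\ref{thm:main}, and let $\tilde\sigma$ be the supply vector of $\cC(W)$. The Lyapunov function of the cover is
\[
L_W(P)=\sum_{i\in N}\sum_{\theta\in W}\max_{\xi}\Bigl\{\tau^\theta f_i(\xi)-\sum_{j,\lambda}P_{j,\theta+\lambda}\,\xi_{j\lambda}\Bigr\}+\langle P,\tilde\sigma\rangle\qquad(P\ge\zeros).
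\]
For $r=0$ this is the scaled Lyapunov function of~\cite{OS}, written in the variables $P=\beta\circ p$. Let $\SW(y)$ be the largest total value that the buyers of the cover can obtain from bundles in $[\zeros,\tilde\sigma]_\Z$ whose sum is at most $y$.

\begin{corollary}\label{cor:potential}
The following hold.
\begin{enumerate}
\item[(i)] $L_W$ is polyhedral \Ln-convex, and its least minimizer $P$ satisfies $P_{j,\zeros}=\pmin_j$ for all $j$.
\item[(ii)] $\pmin_j=\SW(\tilde\sigma+\chi_{(j,\zeros)})-\SW(\tilde\sigma)$ for all $j$.
\item[(iii)] Run on $\cC(W)$ the auction that starts at zero and uniformly raises the prices of the minimal maximally over-demanded set until that set changes. It stops after $O\bigl(nmS(55\Delta S)^{3r}\bigr)$ iterations, and the goods $(j,\zeros)$ then have the prices $\pmin_j$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The Lyapunov function of a frictionless strong substitutes market is polyhedral \Ln-convex, and its minimizers are the equilibrium price vectors~\cite{Ausubel,MSY}. Apply Theorem~\ref{thm:main}.

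(ii) This is the formula of~\cite{Leonard,GS99} for the cover; we check it for multi-unit supplies. Write $P=P^W$ and $c=(j,\zeros)$. Let $U$ be the sum of the buyers' optimal utilities at $P$, and let $\widetilde D$ be their aggregate demand set. Then $\SW(y)\le U+\langle P,y\rangle$, with equality for $y\in\widetilde D$, and in particular for $y=\tilde\sigma$.

If $P_c=0$, this bound and the monotonicity of $\SW$ show that the difference in (ii) is zero. If $P_c>0$, Lemma~\ref{lem:minimum}~(ii) gives $y\in\widetilde D$ with $y\ge\tilde\sigma+\chi_c$. The exchange property for $y$ and $\tilde\sigma$ gives $\tilde\sigma+\chi_c\in\widetilde D$. In both cases the difference is $P_c=\pmin_j$.

(iii) In a frictionless market, this auction reaches the minimum equilibrium. Its number of iterations is at most of the order of the product of the total supply, the number of goods and the number of buyers~\cite[Theorem~3.2, Propositions~4.2 and~5.1]{OS}. Insert the size bound of Theorem~\ref{thm:main}.
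\end{proof}

For unit-demand buyers with linear payments, the cover is an assignment market. Each minimum price under frictions is then the difference between the optimal values of two ordinary assignment problems.

\subsection{Potentials on the Original Price Space}
Problem~6.2 of~\cite{OS} asks for a polyhedral convex function $L:\R^M_+\to\R_+$ and positive vectors $\delta(p)$, the reciprocals of the price directions, such that
\begin{equation}\label{eq:potential}
\partial L(p)=\delta(p)\circ\bigl(s-\conv D(p)\bigr)
\end{equation}
for all $p\le\pmin$. It also imposes a local optimality condition, which we will not need. As in~\cite{OS}, the demand set in~\eqref{eq:potential} is understood as its convex hull.

\begin{theorem}\label{thm:nogo}
Fix $n\ge3$, $m\ge2$, the supplies and the payment functions. The following are equivalent.
\begin{enumerate}
\item[(a)] The frictions are separable: $q_{ij}(t)=\alpha_i\beta_jt$ for some positive $\alpha$ and $\beta$.
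\item[(b)] Problem~6.2 of~\cite{OS} has a solution for every profile of valuations.
\item[(c)] For every profile of valuations, there are a convex function $L:\R^M_+\to\R$ and positive vectors $\delta(p)$ satisfying~\eqref{eq:potential} whenever $0<p_l<\pmin_l$ for all $l\in M$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (a)$\Rightarrow$(b) is~\cite[Theorem~6.4]{OS}, and (b)$\Rightarrow$(c) is immediate. Assume (c). Fix buyers $i\ne i'$, goods $j\ne k$ and a point $p^0\in\R^M_{++}$. We construct valuations under which both buyers are indifferent between $j$ and $k$ at $p^0$.

\emph{The valuations.}
For $b\in\{i,i'\}$ and $l\in M$, let $w_{bl}=q_{bl}(p^0_l)+1$, and define
\[
v_b(x)=\max\bigl\{w_{bj}\min\{x_j,1\},\ w_{bk}\min\{x_k,1\}\bigr\}+\sum_{l\ne j,k}w_{bl}x_l .
\]
This is the direct sum of a unit-demand valuation and an additive one. Put $\bar p_l=\max_{b\in\{i,i'\}}q_{bl}^{-1}(w_{bl})$, which exceeds $p^0_l$. A third buyer $i''$ is additive, with value $q_{i''l}(\bar p_l)+1$ per unit of good $l$. All other buyers have the zero valuation.

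At every $p\le\bar p$, buyer $i''$ demands only $s$. Such a $p$ is therefore an equilibrium price vector exactly when $i$ and $i'$ demand the empty bundle, that is, when $p=\bar p$. So $\pmin=\bar p$, and~\eqref{eq:potential} holds in a neighborhood of $p^0$.

In a small enough neighborhood, each of $i$ and $i'$ demands exactly one unit from $\{j,k\}$ and all units of the other goods. The excess demands for $j$ and $k$ are thus nonnegative and sum to $2$, while the other excess demands are constant. Hence $\partial L(p^0)$ is a segment parallel to
\[
\nu=\delta_j(p^0)\chi_j-\delta_k(p^0)\chi_k,
\]
and none of its points has both its $j$th and its $k$th coordinate equal to zero.

\emph{Indifference directions are orthogonal to $\nu$.}
Let $a^+_{bl}$ and $a^-_{bl}$ be the right and left slopes of $q_{bl}$ at $p^0_l$. Choose $b\in\{i,i'\}$ and a sign, and put
\[
u=\pm\bigl(\chi_j/a^\pm_{bj}+\chi_k/a^\pm_{bk}\bigr).
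\]
For small $t>0$, buyer $b$ is still indifferent between $j$ and $k$ at $p^t=p^0+tu$. By~\eqref{eq:potential}, there are $g^t,\bar g^t\in\partial L(p^t)$ with
\begin{equation}\label{eq:jump}
g^t-\bar g^t=\delta_j(p^t)\chi_j-\delta_k(p^t)\chi_k,\qquad|g^t_l|\le2\delta_l(p^t)\quad(l=j,k).
\end{equation}

Let $t$ tend to $0$ through points at which the convex function $t\mapsto L(p^t)$ is differentiable. At these points all subgradients have the same inner product with $u$, so $\langle g^t-\bar g^t,u\rangle=0$. Near the interior point $p^0$, the subdifferential is bounded and has a closed graph. Along a subsequence, therefore, $g^t$ and $\bar g^t$ converge to points $g,\bar g\in\partial L(p^0)$ with $\langle g-\bar g,u\rangle=0$.

If $g=\bar g$, then~\eqref{eq:jump} forces $\delta_j(p^t)$ and $\delta_k(p^t)$ to tend to zero. This gives $g_j=g_k=0$, which is impossible. So $g-\bar g$ is a nonzero multiple of $\nu$, and $\langle\nu,u\rangle=0$.

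\emph{Conclusion.}
We have shown that
\[
\frac{a^+_{ij}}{a^+_{ik}}=\frac{a^-_{ij}}{a^-_{ik}}=\frac{a^+_{i'j}}{a^+_{i'k}}=\frac{\delta_j(p^0)}{\delta_k(p^0)} .
\]
Choose $p^0_k$ away from the breakpoints of $q_{ik}$ and let $p^0_j$ be arbitrary. The first equality shows that $q_{ij}$ has no breakpoint. Hence all payment functions are linear. By the second equality, every $2\times2$ minor of the positive matrix of slopes vanishes. This matrix has rank one, which is (a).
\end{proof}

In particular, Problem~6.2 can fail with three buyers, two goods in unit supply, and a single buyer--good pair that is taxed.

\section{Concluding Remarks}\label{sec:conclusion}
We showed that the minimum equilibrium prices under piecewise-linear frictions are the central prices of one finite frictionless market. This restores the Lyapunov function, the marginal-contribution formula and the uniform-increment auction. The cost is replication, whose order we determined for unit supplies and a fixed number of linear rates. Without replication, a convex potential of the expected form exists for all valuations only in the separable case.

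Several questions remain. The size of our cover is polynomial in the supplies, and not in their logarithms; we do not know whether this is necessary. Our lower bound concerns reductions by weighted copies, so it does not exclude small convex formulations of another kind for unrestricted rates. Finally, the cover recovers only the minimum equilibrium. It would be interesting to know which other equilibria can be selected by changing the supplies at the boundary of the window.

\appendix
\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:compare}}
We may assume $X\ne\emptyset$. Put $c_j=q_{ij}(p_j)$ and $c'_j=q_{ij}(p'_j)$, so that $c'>c$ on $X$ and $c'\le c$ outside $X$. Let $V$ be the function of Fact~\ref{fact:dca}~(i) for $v_i$. Define
\[
\varepsilon=\min_{j\in X}(c'_j-c_j)>0,\qquad\psi(a)=V(a)-V(a+\varepsilon\chi_X)\quad(a\in\R^M).
\]

Let $d\ge\zeros$. If $d$ vanishes on $X$, apply Fact~\ref{fact:dca}~(i) with shift $0$ to the points $a+d$ and $a+\varepsilon\chi_X$. This gives $\psi(a+d)\ge\psi(a)$. If $d$ vanishes outside $X$, apply it with shift $\varepsilon$ to the points $a+d+\varepsilon\chi_X$ and $a$. This gives
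\[
V(a+d+\varepsilon\chi_X)+V(a)\ge V(a+d)+V(a+\varepsilon\chi_X),
\]
that is, $\psi(a+d)\le\psi(a)$. Thus $\psi$ is nonincreasing in the coordinates in $X$ and nondecreasing in the others. It follows that $\psi(c)\ge\psi(c'-\varepsilon\chi_X)$.

Since $x$ is optimal at $c$ and $x'$ is optimal at $c'$, we have
\[
V(c+\varepsilon\chi_X)\ge V(c)-\varepsilon x(X),\qquad V(c'-\varepsilon\chi_X)\ge V(c')+\varepsilon x'(X).
\]
Therefore $\varepsilon x(X)\ge\psi(c)\ge\psi(c'-\varepsilon\chi_X)\ge\varepsilon x'(X)$.\qed

\subsection{Proof of Lemma~\ref{lem:minimum}}
We select an extreme equilibrium by perturbing the supply, a device used without frictions in~\cite{PW}. Let $s'=s+\ones/(m+1)$.

The exchange property for $x$ and $\zeros$ gives $v_i(x)-v_i(x-\chi_j)\le v_i(\chi_j)$ whenever $x_j\ge1$. So no buyer demands good $j$ when $p_j=C$. On $[0,C]^M\times\prod_j[0,ns_j]$, consider the correspondence
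\[
(p,y)\ \mapsto\ \argmax_{p'\in[0,C]^M}\langle p',y-s'\rangle\ \times\ \conv D(p).
\]
It has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $(p,y)$. If $y_j>s'_j$, then $p_j=C$ and hence $y_j=0$, a contradiction. If $y_j<s'_j$, then $p_j=0$. Thus $y\le s'$, with equality on $A=\{j\mid p_j>0\}$.

For every $X\subseteq M$ we have $\mu(X;p)\le y(X)<s(X)+1$, and so $\mu(X;p)\le s(X)$ by integrality. For nonempty $X\subseteq A$ we have $\rhoh(X;p)\ge y(X)>s(X)$, and so $\rhoh(X;p)\ge s(X)+1$. By monotonicity, a buyer can add all units of the free goods to a demanded bundle. Hence, for every $X\subseteq M$,
\[
\rhoh(X;p)\ge\rhoh(X\cap A;p)+s(X\setminus A)\ge
\begin{cases}s(X)+1&\text{if }X\cap A\ne\emptyset,\\ s(X)&\text{otherwise.}\end{cases}
\]
By Fact~\ref{fact:demand}~(i), $p$ is an equilibrium price vector. By Fact~\ref{fact:demand}~(ii), for each $j\in A$ some $y^j\in D(p)$ satisfies $y^j\ge s+\chi_j$.

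Finally, let $y'\in D(p')$ satisfy $y'\le s$, and put $X=\{j\mid p'_j<p_j\}$. If some $j$ lies in $X$, then $j\in A$, and Lemma~\ref{lem:compare} gives
\[
s(X)\ge y'(X)\ge y^j(X)\ge s(X)+1,
\]
which is absurd. So $p\le p'$. This applies to every equilibrium price vector $p'$. Hence $p=\pmin$, and both (i) and (ii) follow.\qed

\end{document}
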